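\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[onehalfspacing]{setspace}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\tilde{\rho}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the characterization of Jensen gaps\\ on simple random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a real-valued functional on the simple random variables that are
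defined on an atomless probability space and take values in a given interval.
\citet{HW26} proved that it satisfies law invariance and a binary decomposition
principle if and only if it is a Jensen gap, $\E[f(X)]-f(\E[X])$. Their proof
combines a theorem on functional equations with an induction. We prove the same
statement by elementary linear algebra. The decomposition principle makes a set
of differences convex, and the span of this set is the graph of a linear
functional that supplies $f$. The argument assumes no regularity, treats all
intervals at once, and applies unchanged to convex subsets of any real vector
space. As a supplement, we remove nonnegativity from their result for
semicontinuous functionals on compactly supported random variables; the
generators are then the continuous functions.

\medskip\noindent\textbf{Keywords}: Jensen gap, decomposition principle, law
invariance, mixtures, linear extension
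\end{abstract}

\section{Introduction}

The \emph{Jensen gap} of a function $f$ on an interval is the functional
\begin{equation}\label{eq:gap}
J_f(X)=\E[f(X)]-f(\E[X]).
\end{equation}
The choice $f(x)=x^2$ gives the variance, and $f=-\log$ gives the excess growth
rate of portfolio theory \citep{CW25}. The law of total variance holds for every
member of this family: if $\rho=J_f$, $X$ is simple and $\G$ is a finite
$\sigma$-algebra, then
\begin{equation}\label{eq:DP}
\rho(X)=\E[\rho(X\mid\G)]+\rho(\E[X\mid\G]).
\end{equation}
Identity \eqref{eq:DP} is called the \emph{decomposition principle}.

The main theorem of \citet[Theorem~1]{HW26} is a converse. On an atomless space,
let $\rho$ be a real-valued, law-invariant functional on the simple random
variables with values in an interval. If \eqref{eq:DP} holds whenever $\G$ is
generated by one event, then $\rho$ is a Jensen gap. Their proof has three
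stages. It derives a five-variable functional equation for the values of $\rho$
on two-point laws, obtains $f$ from \citet[Theorem~1]{O22}, and then inducts on
the number of values of $X$. The existence of $f$, which is the main difficulty,
is thus provided by the cited theorem.

We replace all three stages by one observation. If $X$ and $Y$ have equal means,
then $J_f(X)-J_f(Y)=\E[f(X)]-\E[f(Y)]$ is a linear function of the difference of
their laws. The same linearity follows for $\rho$ from subtracting two instances
of \eqref{eq:DP} with a common last term. A linear functional on finitely
supported signed measures is integration against a function, and that function
is $f$. The only tool is the extension of a linear functional from a subspace,
and even this extension can be written down explicitly.

Section~\ref{s:def} gives the definitions and rewrites \eqref{eq:DP} in terms of
laws. Section~\ref{s:main} contains the theorem and its complete proof.
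Section~\ref{s:compact} gives a supplementary result for compactly supported
random variables, and Section~\ref{s:conclusion} concludes.

\textbf{Related technical results in the literature.}
Two-point gaps $tf(x)+(1-t)f(y)-f(tx+(1-t)y)$ are characterized by \citet{O21}
for fixed $t$, in connection with the cocycle equation, and by \citet{O22} for
variable $t$; for the latter we rely on the account of \citet{HW26}.
\citet[Section~3.2]{CW25} obtain Jensen gaps from axioms that include affine
dependence on the probabilities at a fixed mean.

In information economics, \eqref{eq:DP} appears as a chain rule for the cost of
learning, and Jensen gaps on a simplex of beliefs are called uniformly posterior
separable costs; see \citet{Z22} and \citet{BZ21} for the link between the two.
An idea from that literature is to read the generator off the cost of learning
the state completely. It gives a quick route to the theorem on compact
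intervals, which we compare with ours in Remark~\ref{re:compare}. Passing from
pairs of lotteries to the cone generated by their differences is a standard
device in expected utility theory; see, e.g., \citet{DMO04}. Our contribution is
to apply this device to all pairs of laws with equal means simultaneously. None
of the results in these works is used in our proofs.

\textbf{Notation.}
We fix an atomless probability space $(\Omega,\mathcal F,\p)$ and a nonempty
interval $\D\subseteq\R$, which need not be open, closed or bounded. The set
$\X_s(\D)$ consists of the $\D$-valued random variables with finitely many
values, and $\X_c(\D)$ consists of those that lie a.s.\ in some compact
subinterval of $\D$. Their sets of laws are $\mathcal P_s$ and $\mathcal P_c$,
respectively. We write $\mu_X$ for the law of $X$, $m(\mu)$ for the mean of
$\mu$, and $\delta_x$ for the point mass at $x$.

\section{Jensen gaps and binary decomposition}\label{s:def}

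In this section, $\rho$ is a real-valued functional on $\X_s(\D)$ or on
$\X_c(\D)$. The definitions are those of \citet{HW26}.

\begin{definition}
We call $\rho$ a \emph{Jensen gap} with \emph{generator} $f:\D\to\R$ if the
right-hand side of \eqref{eq:gap} is well defined and equals $\rho(X)$ for every
$X$ in the domain of $\rho$.
\end{definition}

On $\X_s(\D)$, all expectations are finite sums, so $f$ may be any function,
measurable or not. Two axioms will be used.
\begin{enumerate}[leftmargin=4em]
\item[(LI)] Law invariance: $\rho(X)=\tr(\mu_X)$ for some function $\tr$ on laws.
\item[(BD)] Binary decomposition: \eqref{eq:DP} holds for all $X$ and all
$\G=\sigma(A)$ with $A\in\mathcal F$.
\end{enumerate}
Here, on each non-null atom $B$ of $\G$, the random variable $\rho(X\mid\G)$
equals $\tr$ evaluated at the conditional law of $X$ given $B$.

Suppose that $\p(A)=t\in(0,1)$ and that $X$ has conditional laws $\mu_1$ given
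$A$ and $\mu_2$ given $A^c$. Written out term by term, (BD) says
\begin{equation}\label{eq:mix}
\tr\bigl(t\mu_1+(1-t)\mu_2\bigr)
=t\tr(\mu_1)+(1-t)\tr(\mu_2)
+\tr\bigl(t\delta_{m(\mu_1)}+(1-t)\delta_{m(\mu_2)}\bigr).
\end{equation}
As the space is atomless, every $t\in(0,1)$ and every pair $\mu_1,\mu_2$ in the
domain of $\tr$ arise in this way. The case $\mu_1=\mu_2=\delta_x$ gives
$\tr(\delta_x)=0$. The key feature of \eqref{eq:mix} is that its last term
depends on $\mu_1$ and $\mu_2$ only through their means.

\section{Characterization on simple random variables}\label{s:main}

We now state and prove the characterization, under exactly the original
hypotheses.

\begin{theorem}[\citealp{HW26}]\label{thm:main}
Let $\D$ be an interval and let $\rho:\X_s(\D)\to\R$. The following are
equivalent:
\begin{enumerate}[label=(\roman*)]
\item (LI) and (BD) hold;
\item $\rho=J_f$ on $\X_s(\D)$ for some function $f:\D\to\R$.
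\end{enumerate}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i): (LI) is clear. With $M=\E[X\mid\G]$, the two terms on the
right of \eqref{eq:DP} are $\E[f(X)]-\E[f(M)]$ and $\E[f(M)]-f(\E[X])$, and they
add up to $J_f(X)$.

(i)$\Rightarrow$(ii): Let $V$ be the vector space of finitely supported signed
measures on $\D$, and define
\[
C=\bigl\{\bigl(\mu-\nu,\ \tr(\mu)-\tr(\nu)\bigr):
\mu,\nu\in\mathcal P_s,\ m(\mu)=m(\nu)\bigr\}\subseteq V\times\R.
\]
Clearly $C=-C$. Moreover, $C$ is convex. Indeed, let $t\in(0,1)$ and
$m(\mu_i)=m(\nu_i)$ for $i=1,2$. The mixtures $\mu=t\mu_1+(1-t)\mu_2$ and
$\nu=t\nu_1+(1-t)\nu_2$ have the same mean and the same last term in
\eqref{eq:mix}, so subtraction gives
\[
\tr(\mu)-\tr(\nu)
=t\bigl(\tr(\mu_1)-\tr(\nu_1)\bigr)+(1-t)\bigl(\tr(\mu_2)-\tr(\nu_2)\bigr).
\]

Since $C$ is nonempty, symmetric and convex, $S=\bigcup_{\lambda>0}\lambda C$ is
a linear subspace. If $(0,r)\in S$, then $r=0$, because $\mu=\nu$ implies
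$\tr(\mu)=\tr(\nu)$. Hence $S$ is the graph of a linear functional $L$ on a
subspace $W$ of $V$. Extend $L$ linearly to $V$ and set $f(x)=L(\delta_x)$. For
$X\in\X_s(\D)$, the laws $\mu_X$ and $\delta_{\E[X]}$ have the same mean, and
therefore
\[
\rho(X)=\tr(\mu_X)-\tr(\delta_{\E[X]})
=L(\mu_X-\delta_{\E[X]})=\E[f(X)]-f(\E[X]).\qedhere
\]
\end{proof}

In Theorem~\ref{thm:main}, $\rho\ge0$ holds if and only if $f$ is convex:
nonnegativity on two-point laws is the definition of convexity, and Jensen's
inequality gives the converse. This recovers \citet[Theorem~2]{HW26}. The
following remarks comment on the proof and are not needed for it.

\begin{remark}\label{re:vector}
The proof uses only that $\D$ contains the means of the laws in $\mathcal P_s$.
Thus Theorem~\ref{thm:main} holds, with the same proof, for simple random
vectors with values in any nonempty convex subset $\D$ of a real vector space,
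of finite or infinite dimension.
\end{remark}

\begin{remark}\label{re:explicit}
For an interval, extending $L$ does not require the axiom of choice. If $\D$ is
a single point, take $L=0$. Otherwise, fix $a<b$ in $\D$ and put
\begin{equation}\label{eq:beta}
\pi=\frac{\delta_a+\delta_b}{2},\qquad
\beta_x=\frac{b-x}{b-a}\,\delta_a+\frac{x-a}{b-a}\,\delta_b\in V,\quad x\in\D.
\end{equation}
For each $x$ and all small $\varepsilon>0$, the measure
$\pi+\varepsilon(\delta_x-\beta_x)$ is a law with the same mean as $\pi$, so
$\delta_x-\beta_x\in W$. Define the linear map $P:V\to W$ by
$P\delta_x=\delta_x-\beta_x$. Since $P\mu=\mu-\beta_{m(\mu)}$ for
$\mu\in\mathcal P_s$, this map is the identity on $W$. Hence $L\circ P$ extends
$L$, and the resulting generator is
\[
f(x)=\frac{\tr\bigl(\pi+\varepsilon(\delta_x-\beta_x)\bigr)-\tr(\pi)}{\varepsilon}
\quad\text{for any such }\varepsilon.
\]
\end{remark}

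\begin{remark}\label{re:compare}
For $\D=[a,b]$, the idea from information economics mentioned in the
Introduction is to set $f(x)=-\tr(\beta_x)$ and to apply the decomposition
principle to the mixture $\beta_{\E[X]}=\sum_x\p(X=x)\beta_x$. Two more steps are
needed to reach Theorem~\ref{thm:main} in this way. First, an induction must
carry (BD) from two components to finitely many. Second, on an interval such as
$\R$ or $(0,\infty)$, the generators found on compact subintervals must be
normalized, shown to agree on overlaps, and patched together. Our proof needs
neither step: linearity of $L$ covers all finite mixtures, and no endpoints are
involved.
\end{remark}

\section{Extension to compactly supported random variables}\label{s:compact}

To pass from $\X_s(\D)$ to $\X_c(\D)$, \citet[Proposition~3]{HW26} assume that
$\D$ is open, that $\rho\ge0$, and that one of the following conditions holds.
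\begin{enumerate}[leftmargin=4em]
\item[(CLS)] Compact lower semicontinuity: $\rho(X)\le\liminf_n\rho(X_n)$
whenever $X_n\to X$ a.s.\ and all $X_n$ lie a.s.\ in one compact subinterval of
$\D$.
\item[(CUS)] Compact upper semicontinuity: $-\rho$ satisfies (CLS).
\end{enumerate}
They give separate arguments for the two conditions, since nonnegativity is lost
under a change of sign. It turns out that semicontinuity alone makes the
generator continuous. Nonnegativity can therefore be dropped, and one argument
covers both cases.

\begin{proposition}\label{prop:compact}
Let $\D$ be an interval and let $\rho:\X_c(\D)\to\R$. The following are
equivalent:
\begin{enumerate}[label=(\roman*)]
\item (LI), (BD) and (CLS) hold;
\item (LI), (BD) and (CUS) hold;
\item $\rho=J_f$ on $\X_c(\D)$ for some continuous function $f:\D\to\R$.
\end{enumerate}
\end{proposition}

We prove Proposition~\ref{prop:compact} in \ref{app:compact}. As before,
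$\rho\ge0$ if and only if $f$ is convex. Convex functions on open intervals are
continuous, so the proposition contains \citet[Proposition~3]{HW26}.

\section{Conclusion}\label{s:conclusion}

For finitely supported laws with equal means, binary decomposition makes
$\tr(\mu)-\tr(\nu)$ a linear function of $\mu-\nu$. This fact alone yields the
Jensen-gap representation on simple random variables, on intervals and on
general convex sets. We have not revisited the results of \citet{HW26} on
integrable random variables or on special forms of the generator.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of the result in Section~\ref{s:compact}}\label{app:compact}

The bisection at the end of the proof is taken from the treatment of (CUS) by
\citet{HW26}.

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
(iii)$\Rightarrow$(i) and (ii): (LI) and (BD) follow as in
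Theorem~\ref{thm:main}, and bounded convergence gives (CLS) and (CUS).

(i)$\Rightarrow$(iii): Theorem~\ref{thm:main} gives $f$ with $\rho=J_f$ on
$\X_s(\D)$. We may assume that $\D$ is not a single point. Fix $a<b$ in $\D$. It
suffices to show that the restriction of $f$ to $[a,b]$ is continuous and that
$\rho=J_f$ for $[a,b]$-valued random variables. Neither claim is affected by
adding an affine function to $f$, so we assume $f(a)=f(b)=0$. By applying
quantile functions to a common uniform random variable, we see from (CLS) that
$\tr$ is lower semicontinuous under weak convergence of laws on $[a,b]$.

For $x\in[a,b]$, the measure $\beta_x$ in \eqref{eq:beta} is a law with mean $x$,
and
\[
\tr(\beta_x)=-f(x),\qquad
\tr\Bigl(\frac{\delta_x+\beta_{a+b-x}}{2}\Bigr)
=\frac{f(x)}{2}-f\Bigl(\frac{a+b}{2}\Bigr).
\]
Both laws depend weakly continuously on $x$. Hence $-f$ and $f$ are both lower
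semicontinuous on $[a,b]$, which proves the first claim.

For laws $\mu$ on $[a,b]$, put
$R(\mu)=\tr(\mu)-\int f\,\mathrm d\mu+f(m(\mu))$. Then $R$ is lower
semicontinuous and vanishes on finitely supported laws. These are weakly dense,
so $R\le0$. Also, $R$ is the difference of two solutions of \eqref{eq:mix}, and
it vanishes on two-point laws. Thus $R$ is affine under mixtures.

Now fix $\mu$. It is a mixture, with weights in $[0,1]$, of two laws carried by
the two closed halves of $[a,b]$. One of them, say $\mu_1$, satisfies
$R(\mu_1)\le R(\mu)$. Repeating this step gives laws $\mu_n$ with
$R(\mu_n)\le R(\mu)$, carried by nested closed intervals of length
$2^{-n}(b-a)$. They converge weakly to some $\delta_x$, and so
\[
0=R(\delta_x)\le\liminf_{n\to\infty}R(\mu_n)\le R(\mu).
\]
Therefore $R=0$, which proves the second claim.

(ii)$\Rightarrow$(iii): Apply the implication (i)$\Rightarrow$(iii) to $-\rho$.
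\end{proof}

\end{document}
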